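# THE COST OF AN APPROXIMATE DOMINATING POINT: A PROOF BY REFLECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling for a rare event with standard Gaussian input commonly shifts the mean to a dominating point $a^*$ of the rare-event set. Huang, Lam, and Zhao (2018) showed that, for a convex set with such a point, a shift that misses $a^*$ by a distance $d$ gives a second moment of at most $e^{-\|a^*\|^2+d^2}$. We give a three-step proof of this bound, for every dimension and every shift. The proof pairs the shift with its mirror image through $a^*$, so that the product of the two likelihood ratios is largest on the set at $a^*$. The value of the product there is the bound. No square is completed and no moment generating function is evaluated.

## 1 INTRODUCTION

Importance sampling (IS) estimates a small probability by drawing from a distribution that makes the event common and reweighting the outputs. For light-tailed inputs, a standard choice is the exponential tilt toward a dominating point (Ney 1983; Sadowsky and Bucklew 1990). The classical analysis of this choice is brief: on the rare-event set, the likelihood ratio is largest at the dominating point, and its value there controls the second moment.

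When the set is a black box, the dominating point must be estimated. Huang, Lam, and Zhao (2018) do this with a first stage of uniform sampling. Their Theorem 1 states that, for standard Gaussian input and a convex set, an error of size $d$ multiplies the classical bound by $e^{d^2}$. The classical argument does not apply directly, because the likelihood ratio of a misplaced shift can be unbounded on the set. Their proof instead separates the exponent into two linear forms, controls one by domination, and integrates the other with the Gaussian moment generating function.

In this paper, we show that the classical argument does apply once the likelihood ratio is multiplied by that of the mirror-image shift. The two errors cancel in the slope of the exponent, and the theorem follows from evaluating the product at one point.

Our proof has two antecedents. Bounding a likelihood ratio by its value at the dominating point is the method of Sadowsky and Bucklew (1990). The mirror-image parameter appears in the formula for the chi-square distance within an exponential family (Nielsen and Nock 2014, Lemma 1), and it is implicit in the last step of the original proof. Our contribution is to introduce it at the start, which removes the computation. Other related work treats sets with several dominating points (Bai et al. 2020; Arief et al. 2021) or improves on the mean shift using the shape of the boundary (Li et al. 2026). We have not seen the present argument in this literature.

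Section 2 fixes the notation. Section 3 proves the theorem, applies it to the two-stage scheme, and compares the proof with the alternatives. Section 4 shows by example that the factor $e^{d^2}$ is needed.

## 2 BACKGROUND

Let $\phi(x)=(2\pi)^{-m/2}e^{-\|x\|^2/2}$ be the standard Gaussian density on $\mathbb R^m$. The target is $p=P(X\in\mathcal R)$, where $X\sim N(0,I)$. A point $a^*\in\mathcal R$ is a *dominating point* of $\mathcal R$ if

$$a^{*\prime}x\ \ge\ a^{*\prime}a^*\qquad\text{for all }x\in\mathcal R. \tag{1}$$

Given a shift $\hat a\in\mathbb R^m$, the IS scheme draws $X\sim N(\hat a,I)$ and outputs

$$Z=I(X\in\mathcal R)\,\frac{\phi(X)}{\phi(X-\hat a)}.$$

We write $\tilde E$ for expectation under this sampling distribution, so that

$$\tilde E[Z]=p,\qquad \tilde E[Z^2]=\int_{\mathcal R}\frac{\phi(x)^2}{\phi(x-\hat a)}\,dx .$$

A mean shift is an exponential tilt. That is, for every $u\in\mathbb R^m$,

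$$\frac{\phi(x)}{\phi(x-u)}\ \propto\ e^{-u'x} \tag{2}$$

as a function of $x$. We will not need the value of the positive constant of proportionality.

## 3 IMPORTANCE SAMPLING WITH AN INEXACT SHIFT

### 3.1 The Second-moment Bound

The following is Theorem 1 of Huang, Lam, and Zhao (2018).

**Theorem 1** (Cost of an inexact shift) *Let $\mathcal R\subseteq\mathbb R^m$ be a convex set with dominating point $a^*$. Let $\hat a\in\mathbb R^m$ be arbitrary, and put $d=\|\hat a-a^*\|$. Then*

$$\tilde E[Z^2]\le e^{-\|a^*\|^2+d^2}.$$

*Proof.* Let $b=2a^*-\hat a$ be the mirror image of $\hat a$ through $a^*$. By (2),

$$r(x):=\frac{\phi(x)}{\phi(x-\hat a)}\cdot\frac{\phi(x)}{\phi(x-b)}\ \propto\ e^{-2a^{*\prime}x}.$$

By (1), and since $\hat a$ and $b$ are both at distance $d$ from $a^*$, every $x\in\mathcal R$ satisfies

$$r(x)\le r(a^*)=e^{-\|a^*\|^2+d^2}.$$

Since $\phi(\cdot-b)$ is a probability density,

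$$\tilde E[Z^2]=\int_{\mathcal R}r(x)\,\phi(x-b)\,dx\le e^{-\|a^*\|^2+d^2}. \qquad\square$$

The shift $\hat a$ need not lie in $\mathcal R$. As in the original proof, convexity plays no part once (1) holds, so the bound applies to any measurable set with a dominating point.

### 3.2 Consequence for the Two-stage Scheme

This subsection is an application and is not needed for Theorem 1. Suppose that $\mathcal R\subseteq[0,B]^m$ occupies a fraction $\alpha>0$ of the cube. The scheme of Huang, Lam, and Zhao (2018) draws $n_1$ independent uniform points from the cube and takes $\hat a$ to be the one of least norm among those in $\mathcal R$. It then averages $n_2$ independent copies of $Z$. If no first-stage point falls in $\mathcal R$, it averages $n_2$ independent copies of a back-up estimator, which we assume is unbiased with second moment at most $M$. Call the result $\hat p$, and put

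$$\eta=\|a^*\|,\qquad c=\sup_{x\in\mathcal R}\|x\|^2-\eta^2,\qquad \rho=\alpha n_1 .$$

**Corollary 1** (Two-stage variance) *In this setting, suppose that $\mathcal R$ is convex with dominating point $a^*$. Then $\hat p$ is unbiased and, for every $t\in(0,1]$,*

$$n_2\operatorname{Var}(\hat p)\le e^{-\eta^2}\big(e^{tc}+e^{c-\rho t^m}\big)+e^{-\rho}M. \tag{3}$$

*Proof.* Given the first stage, $\hat p$ has mean $p$. Hence $n_2\operatorname{Var}(\hat p)$ is at most the expected conditional second moment of one replication. The back-up is used with probability $(1-\alpha)^{n_1}\le e^{-\rho}$, which gives the last term of (3).

When $\hat a$ exists, it lies in $\mathcal R$, so (1) gives $d^2\le\|\hat a\|^2-\eta^2\le c$. The set $(1-t)a^*+t\mathcal R$ lies in $\mathcal R$ and occupies a fraction $\alpha t^m$ of the cube. By convexity of the squared norm, $\|x\|^2\le\eta^2+tc$ on this set. If the first stage hits it, then $d^2\le tc$, and the probability of missing it is at most $e^{-\rho t^m}$. Applying Theorem 1 in these two cases gives the first two terms. $\square$

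For fixed $c$ and $m$, the choice $t=\rho^{-1/(2m)}$ makes the factor in parentheses tend to $1$ as $\rho\to\infty$. Thus (3) has the form of bound (12) in Huang, Lam, and Zhao (2018), and it holds in every dimension.

We do not reproduce the finer $O(1/\rho)$ term in their bound (8). That term relies on taking $m=2$ and assuming that the area of $\{x\in\mathcal R:\|x\|^2-\eta^2\le y\}$ is at least a positive multiple of $y$. When $\eta>0$, this assumption fails for small $y$, because (1) confines the set to a rectangle with sides $y/(2\eta)$ and $2\sqrt y$.

### 3.3 Comparison with Other Proofs

The original proof is the only published proof of Theorem 1 that we know. Two others can be assembled from standard formulas. We list what each of the three requires.

1. **The original proof.** Expand the squared likelihood ratio, recenter the exponent at $a^*$, and split it into two linear forms. Discard one by (1) and remove the restriction to $\mathcal R$. Then identify the law of $X-a^*$, evaluate its moment generating function at $-2(\hat a-a^*)$, and check that the value is $1$.

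2. **A tail bound.** Start from the usual formula for the second moment of a mean shift (e.g., Jonsson and Lelong 2021, equation (5)). Complete the square to get $\tilde E[Z^2]=e^{\|\hat a\|^2}P(X-\hat a\in\mathcal R)$, with $X\sim N(0,I)$. Apply a Chernoff bound with parameter $2a^*$, and collect the terms of the exponent.

3. **A divergence formula.** Derive $\phi(x)\le e^{-\|a^*\|^2/2}\phi(x-a^*)$ on $\mathcal R$ from (1). Then compute, or quote, the Gaussian chi-square integral $\int\phi(x-a^*)^2/\phi(x-\hat a)\,dx=e^{d^2}$ (Nielsen and Nock 2014, equation (11)).

All three discard the factor $e^{-2a^{*\prime}(x-a^*)}$, as we do. They are also short, so the gain is necessarily modest. Each of them, however, rearranges a quadratic exponent and evaluates a Gaussian exponential moment. Our proof needs neither step. Its only vector algebra is $\hat a+b=2a^*$, and its only integral is the total mass of a density. It also explains the constant: each of the two likelihood ratios equals $e^{-\|a^*\|^2/2+d^2/2}$ at $a^*$.

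## 4 A HALF-SPACE EXAMPLE

Let $m\ge2$ and $\eta=\|a^*\|>0$. Take $\mathcal R=\{x:a^{*\prime}(x-a^*)\ge0\}$, and let $\hat a-a^*$ be orthogonal to $a^*$. For $d>0$, the likelihood ratio $\phi(x)/\phi(x-\hat a)$ is unbounded on $\mathcal R$, whereas $r(x)=r(a^*)e^{-2a^{*\prime}(x-a^*)}$ is bounded there.

When $X\sim N(b,I)$, the variable $a^{*\prime}(X-a^*)$ has the law of $\eta W$ with $W\sim N(0,1)$. The identity in the last line of the proof of Theorem 1 therefore gives

$$\tilde E[Z^2]=e^{-\|a^*\|^2+d^2}\,E\big[e^{-2\eta W};\,W\ge0\big].$$

The last factor is positive and does not depend on $d$. In this example, the error multiplies the second moment by exactly $e^{d^2}$, so the coefficient of $d^2$ in Theorem 1 cannot be lowered.

## 5 CONCLUSION

For standard Gaussian input and a set with a dominating point, an inexact shift can be analyzed in the same way as the exact one. After the shift is paired with its mirror image, the second-moment bound is the value of a product of two likelihood ratios at the dominating point.
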